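\documentclass[12pt]{article}
\usepackage[top=1in, bottom=1.2in, left=1in, right=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{\textbf{A Double-Counting Proof for the Private Release of
$\chi^2$-Statistics in Genome-Wide Association Studies}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uhler, Slavkovi\'c and Fienberg showed that one participant can change the
$\chi^2$-statistic of a balanced case-control study of size $N$ by at most
$4N/(N+2)$. On this sharp bound they based a differentially private algorithm
for reporting the most relevant SNPs. We prove the bound by summing one quantity
in two ways, over the cases and over the controls. The change in the statistic
is never computed, and nothing is differentiated or optimized. One translation
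of the noise then shows that the algorithm is private. We also settle the
$p$-value variant of the algorithm. With the original constant $e^{-2/3}$, it is
private if the names of the selected SNPs are withheld, but need not be if they
are published. The smallest constant that works for all study sizes is then
$e^{-1/6}-e^{-7/6}$.
\end{abstract}

\section{Introduction}

In 2008, Homer et al.~\cite{Homer} reported that aggregate allele frequencies
can reveal whether a given person contributed to a pool of DNA samples. Their
finding raised the question of which summaries of a genome-wide association
study (GWAS) can safely be published. Uhler, Slavkovi\'c and Fienberg~\cite{USF}
gave an answer in terms of \emph{differential privacy} (Dwork et
al.~\cite{DMNS}). Their central theorem states that the $\chi^2$-statistic of a
single nucleotide polymorphism (SNP) has sensitivity $4N/(N+2)$ when there are
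$N/2$ cases and $N/2$ controls \cite[Theorem~3.2]{USF}. Combining this with a
selection theorem of Bhaskar et al.~\cite{Bhaskar}, they obtained a private
algorithm for releasing the $M$ most relevant SNPs
\cite[Theorem~3.7]{USF}.\footnote{Theorem numbers in \cite{USF} refer to the
arXiv version of May 2012.}

The sensitivity is derived in \cite{USF} by maximizing a directional derivative
over a four-parameter family of tables. Yu et al.~\cite[Appendix~A]{Yu} later
allowed unequal numbers of cases and controls. They calculate the exact change in
the statistic and estimate the resulting fractions. Theirs is the simplest
earlier proof that we know, and the closest to ours. For larger tables, see Sei
and Ohsuga~\cite{Sei}.

The present note contains the following:
\begin{itemize}
\item We prove the sensitivity theorem, with its exact constant, by double
counting. The proof uses only the identity $(x-y)^2=(x+y)^2-4xy$ and the fact
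that adding a case to a group does not raise its fraction of controls.
\item We deduce the privacy of the release algorithm without citing a selection
or composition theorem. The method for this step is known
\cite{Bhaskar,DSZ,Ding}; we include it so that the proof is complete.
\item The algorithm is also stated in \cite{USF} for $p$-values, whose
sensitivity is given there as $e^{-2/3}$. We show that this value is too small
for $N\geq18$, determine what remains true, and give the correct constant.
\end{itemize}

Section~2 fixes notation. Section~3 contains the whole of the new proof, and
Section~4 compares it with the earlier ones. Section~5, on which Section~3 does
not depend, treats $p$-values.

\section{Main Definitions and Notation}

A data set records the genotypes, in $\{0,1,2\}$, of $n$ cases and $n$ controls
at $M'$ SNPs, and $N=2n$. Two data sets are \emph{neighbors} if they differ in
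the genotypes of one individual, at any number of SNPs. Each SNP gives a
$3\times2$ table whose row $i$ holds the $x_i$ cases and $y_i$ controls with
genotype $i$. As in \cite{USF}, the tables of a data set have positive margins.
Both expected counts in row $i$ equal $(x_i+y_i)/2$, so Pearson's statistic is
$$\chi^2=\sum_i\frac{(x_i-y_i)^2}{x_i+y_i}.$$
If an empty row occurs in the course of an argument, it is omitted from such
sums.

\begin{defn}
The \emph{sensitivity} of a real statistic $f$ is the maximum of $|f(D)-f(D')|$
over all neighbors $D,D'$.
\end{defn}

\begin{defn}
A randomized mechanism $\mathcal K$ is \emph{$\epsilon$-differentially private}
if $\Pr(\mathcal K(D)\in A)\leq e^\epsilon\Pr(\mathcal K(D')\in A)$ for all
neighbors $D,D'$ and all measurable sets $A$.
\end{defn}

The Laplace distribution with scale $b$ has density $e^{-|t|/b}/(2b)$.
Translating the argument by $h$ changes this density by a factor of at most
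$e^{|h|/b}$.

\section{Privacy-Preserving Methodology}
\label{sec:main}

\subsection{Sensitivity of the $\chi^2$-Statistic}

\begin{thm}[{\cite[Theorem~3.2]{USF}}]
\label{thm:chi}
With $N/2$ cases and $N/2$ controls, the $\chi^2$-statistic has sensitivity at
most $\frac{4N}{N+2}$, with equality for all even $N\geq6$.
\end{thm}

\begin{proof}
Since $(x-y)^2=(x+y)^2-4xy$, we have $\chi^2=N-4W$, where
$W=\sum_i\frac{x_iy_i}{x_i+y_i}$. Summing over individuals instead of rows,
\begin{equation}
\label{eq:two}
W=\sum_{\text{cases}}
\left(\begin{array}{c}\text{fraction of controls}\\ \text{in its row}\end{array}\right)
=\sum_{\text{controls}}
\left(\begin{array}{c}\text{fraction of cases}\\ \text{in its row}\end{array}\right).
\end{equation}
To change the genotype of a case, take it out of the table and put it into its
new row. Taking it out increases no term of the second sum. Putting it in
increases no term of the first sum, and adds one new term. That term is at most
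$\frac{n}{n+1}$, because the row now has at least one case and at most $n$
controls. So $W$ rises by at most $\frac n{n+1}$. As the change can be reversed,
$W$ also falls by at most this amount, and the same holds for a control by
symmetry. Hence $\chi^2$ changes by at most $\frac{4n}{n+1}=\frac{4N}{N+2}$.

For equality, put all controls in row $0$, one case in row $2$ and the other
$n-1\geq2$ cases in row $1$, so that $W=0$. Moving a case from row $1$ to row
$0$ keeps the margins positive and gives $W=\frac n{n+1}$.
\end{proof}

The condition $N\geq6$ for equality is implicit in \cite{USF}, whose extremal
tables we have used. It is necessary: for $N=4$ the row totals are $2,1,1$, so
$W\in\{0,\frac12\}$ and the sensitivity is at most $2<\frac83$.

\subsection{Privacy-Preserving Release of the $M$ Most Relevant SNPs}

We state the algorithm of \cite{USF} for general scores. For $\chi^2$-statistics
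it is run with $s=\frac{4N}{N+2}$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1} (Uhler et al.~\cite{USF}, after Bhaskar et
al.~\cite{Bhaskar}).

\textbf{Input:} Scores $f_1(D),\dots,f_{M'}(D)$, an integer $1\leq M\leq M'$,
and $s,\epsilon>0$.
\begin{enumerate}
\item Set $b=4Ms/\epsilon$. For every SNP $k$ draw Laplace variables $Y_k$ with
scale $b$ and $Z_k$ with scale $b/2$, all independent.
\item Let $\mathcal S$ list the $M$ SNPs with the largest values of
$f_k(D)+Y_k$, in decreasing order of these values.
\item Release $\mathcal S$ and the numbers $f_k(D)+Z_k$ for $k\in\mathcal S$.
\end{enumerate}}}
\medskip

Ties have probability zero and are ignored. Publishing only part of the output,
such as the numbers alone, preserves any privacy guarantee.

\begin{thm}
\label{thm:alg}
If every score has sensitivity at most $s$, then Algorithm~1 is
$\epsilon$-differentially private. In particular, this holds for
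$\chi^2$-statistics with $s=\frac{4N}{N+2}$.
\end{thm}

\begin{proof}
Fix neighbors $D,D'$ and a list $\mathcal S$, and let
$h_k=f_k(D)-f_k(D')\in[-s,s]$. Translate the noise by
$$Y_k\mapsto Y_k+h_k+s,\qquad Z_k\mapsto Z_k+h_k\qquad(k\in\mathcal S),$$
leaving the other coordinates fixed. When we replace $D$ by $D'$ and the noise by
its translate, the values compared in Step~2 rise by exactly $s$ on $\mathcal S$
and by at most $s$ elsewhere. Thus, if the original noise selects $\mathcal S$ on
$D$, its translate selects $\mathcal S$ on $D'$ and releases the same numbers.
The translation changes the joint density by a factor of at most
$$\exp\Big(M\,\frac{2s}{b}+M\,\frac{s}{b/2}\Big)=e^\epsilon.$$
Hence any measurable set of outputs with list $\mathcal S$ is at most
$e^\epsilon$ times as likely under $D$ as under $D'$. Summing over $\mathcal S$
proves the first claim, and Theorem~\ref{thm:chi} gives the second.
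\end{proof}

\section{Evaluation of the Proof}

The proof in \cite{USF} parametrizes the tables, differentiates the statistic,
and maximizes the derivative over a constrained region. It then evaluates the
finite difference at the maximizer, a step that needs further justification.
Yu et al.~\cite{Yu} avoid calculus. They expand the statistic and calculate that
moving a case from row $i$ to row $j$ lowers it, in our notation, by
$$4\left[\frac{y_j^2}{(x_j+y_j)(x_j+y_j+1)}
-\frac{y_i^2}{(x_i+y_i)(x_i+y_i-1)}\right].$$
They then bound each of the two fractions from both sides by a chain of
inequalities.

That proof is already short, and ours shares with it the separate treatment of
the row that is left and the row that is joined. What we remove is the
calculation: neither the difference formula nor the estimates for it are needed.
Each of the two required inequalities is read off, term by term, from one of the
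sums in \eqref{eq:two}. The constant also gets an explanation, since
$\frac n{n+1}$ is the largest fraction of controls that a case can find in its
own row.

The quantity $W$ is not new. Up to normalization it is the within-row Gini
variation, whose relation to $\chi^2$ is classical (see Light and
Margolin~\cite{LM}). The sensitivity of the Gini criterion was studied for
decision trees by Friedman and Schuster~\cite{FS}. Our contribution is the use of
the two sums in \eqref{eq:two}. The translation in Theorem~\ref{thm:alg} is the
usual coupling for noisy selection \cite[Lemma~5.1]{DSZ}; see Ding et
al.~\cite{Ding} for a version that preserves the order.

The shorter argument loses no generality. The upper bound used neither the number
of rows nor the positivity of their totals. With $n_1$ cases and $n_0$ controls,
the identity $(n_0x-n_1y)^2=(x+y)(n_0^2x+n_1^2y)-N^2xy$ gives
$$\chi^2=\sum_i\frac{(n_0x_i-n_1y_i)^2}{n_0n_1(x_i+y_i)}
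=N-\frac{N^2}{n_0n_1}\,W.$$
The same double counting now yields the bound
$\frac{N^2}{n_0n_1}\frac{m}{m+1}$ of \cite[Corollary~3.5]{Yu}, where
$m=\max(n_0,n_1)$.

\section{Extended Work: Differentially-Private $p$-Values}

With two degrees of freedom, the $p$-value is $p=e^{-\chi^2/2}$. The $p$-value
variant of Algorithm~1 selects the $M$ smallest perturbed $p$-values; up to sign,
it is Algorithm~1 with scores $-p$. In \cite{USF} it is run with
$s=e^{-2/3}=0.5134\ldots$, the sensitivity claimed in Theorem~3.5 there and
restated in \cite[Theorem~3.2]{Yu}. The argument for that value considers only
moves away from tables with $\chi^2=0$, and these are not the worst case. We are
not aware of an earlier correction. Put
$$\sigma=e^{-1/6}-e^{-7/6}=0.5350\ldots,\qquad
\delta_N=\sigma\exp\Big(-\frac1{2(N-5)}\Big).$$

\begin{lem}
\label{lem:p}
The sensitivity of the $p$-value is at most $\sigma$. For even $N\geq6$ it is at
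least $\delta_N$, which exceeds $e^{-2/3}$ when $N\geq18$.
\end{lem}

\begin{proof}
The neighboring tables
\begin{equation}
\label{eq:tables}
T=\begin{bmatrix}n-2&n-3\\1&1\\1&2\end{bmatrix},\qquad
T'=\begin{bmatrix}n-2&n-3\\2&1\\0&2\end{bmatrix}
\end{equation}
have $\chi^2$-statistics $\frac13+\frac1{N-5}$ and $\frac73+\frac1{N-5}$. So
$p(T)-p(T')=\delta_N$. This increases with $N$, and $\delta_{18}=0.5148\ldots$.

For the upper bound, consider a row with total $m$ and $d=|x_i-y_i|$. It
contributes $u=d^2/m$ to $\chi^2$. Let $u'$ be its contribution after it gains or
loses one individual and remains nonempty. We claim that
\begin{equation}
\label{eq:row}
u'\leq eu+\tfrac13\ \text{ after a gain},\qquad
u'\leq eu+2-\tfrac e3\ \text{ after a loss}.
\end{equation}
Recall that $2<e<3$. If $m\geq4$, the Cauchy--Schwarz inequality gives
$$u'\leq\frac{(d+1)^2}{m\pm1}\leq\frac{d^2}{m/2}+\frac1{m/2\pm1},$$
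which is at most $2u+\frac13$ for a gain and $2u+1$ for a loss. If the row has a
zero entry, then $u=m$ and $u'\leq m+1\leq2u$. This leaves the row $(1,1)$, where
$u=0$ and $u'$ is $\frac13$ for a gain and $1$ for a loss, and the rows $(1,2)$
and $(2,1)$, where $u=\frac13$ and $u'$ is at most $1$ for a gain and $2$ for a
loss. In each case \eqref{eq:row} holds.

Now let distinct neighboring tables have statistics $t$ and $t'$. One row gains,
one loses and one is unchanged, so \eqref{eq:row} gives
$t'\leq\frac73+e(t-\frac13)$. With $z=e^{-(t-1/3)/2}$, Bernoulli's inequality
$z^e\geq1+e(z-1)$ yields
$$e^{-t/2}-e^{-t'/2}\leq e^{-1/6}\Big(z-\frac{z^e}{e}\Big)
\leq e^{-1/6}\Big(1-\frac1e\Big)=\sigma.$$
Exchanging the two tables completes the proof.
\end{proof}

The output of the algorithm is described in \cite{USF} as $M$ noisy values,
without saying whether the SNPs are named. For $p$-values this matters, so we
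treat both readings.

\begin{thm}
\label{thm:p}
For every $\epsilon>0$, the $p$-value variant of Algorithm~1 has the following
properties.
\begin{enumerate}
\item[(a)] If only the $M$ numbers are released, it is $\epsilon$-differentially
private for every $s\geq\frac12$, and in particular for $s=e^{-2/3}$.
\item[(b)] If $\mathcal S$ is released as well, it is $\epsilon$-differentially
private for $s=\sigma$.
\item[(c)] If $\mathcal S$ is released as well, $N\geq6$ and $s<\delta_N$, it is
not $\epsilon$-differentially private for $M=1$ and all sufficiently large $M'$.
This includes $s=e^{-2/3}$ when $N\geq18$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Given the data and $\mathcal S$, the output is a point of $[0,1]^M$ plus
independent Laplace noise with scale $b/2$. Any two such densities differ by a
factor of at most $e^{2M/b}=e^{\epsilon/(2s)}\leq e^\epsilon$, and therefore so
do any two mixtures of them.

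(b) Combine Lemma~\ref{lem:p} with Theorem~\ref{thm:alg}.

(c) Write $\delta=\delta_N$. Let $D$ have the table $T'$ of \eqref{eq:tables} at
SNP~1 and $T$ at all other SNPs, and let $D'$ have these tables exchanged. The
data sets can be chosen to differ in a single case, whose genotypes are
$(1,2,\dots,2)$ in $D$ and $(2,1,\dots,1)$ in $D'$. Let $A$ be the event that
SNP~1 is selected and its released value is at most $p(T')$. Let $F$ be the
Laplace distribution function with scale $b$, and let $L$ be the least selection
noise added to the other $M'-1$ $p$-values. Then
$$\Pr\nolimits_D(A)=\tfrac12\,\mathbb E\,F(L+\delta),\qquad
\Pr\nolimits_{D'}(A)=\tfrac12e^{-2\delta/b}\,\mathbb E\,F(L-\delta).$$
When $L\leq-\delta$ we have $F(L-\delta)=e^{-2\delta/b}F(L+\delta)$. Moreover
$\Pr(L>-\delta)=(1-F(-\delta))^{M'-1}$, and
$\mathbb E\,F(L+\delta)\geq\mathbb E\,F(L)=1/M'$ by symmetry among the $M'$
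noises. Consequently,
$$\frac{\Pr_{D'}(A)}{\Pr_D(A)}\leq e^{-4\delta/b}+M'\big(1-F(-\delta)\big)^{M'-1}.$$
As $M'\to\infty$, the right-hand side tends to
$e^{-4\delta/b}=e^{-\epsilon\delta/s}<e^{-\epsilon}$.
\end{proof}

Since $\delta_N\to\sigma$, the constant in (b) is the smallest one that works for
all $N$, $M$ and $M'$.

\section{Conclusion}

The sensitivity $4N/(N+2)$ follows from writing $(N-\chi^2)/4$ once as a sum over
cases and once as a sum over controls. Together with one translation of the
noise, this gives a complete elementary proof that the algorithm of Uhler,
Slavkovi\'c and Fienberg releases $\chi^2$-statistics privately, at exactly their
noise level. To release $p$-values along with the names of the SNPs, their noise
scale should be increased by about $4.2\%$.

\begin{thebibliography}{99}

\bibitem{Bhaskar}
R.~Bhaskar, S.~Laxman, A.~Smith, and A.~Thakurta.
Discovering frequent patterns in sensitive data.
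In \emph{Proceedings of KDD}, 2010.

\bibitem{Ding}
Z.~Ding et al.
Free gap estimates from the exponential mechanism, sparse vector, noisy max and
related algorithms. arXiv:2012.01592, 2020.

\bibitem{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography Conference}, 2006.

\bibitem{DSZ}
C.~Dwork, W.~Su, and L.~Zhang.
Private false discovery rate control. arXiv:1511.03803, 2015.

\bibitem{FS}
A.~Friedman and A.~Schuster.
Data mining with differential privacy.
In \emph{Proceedings of KDD}, 2010.

\bibitem{Homer}
N.~Homer et al.
Resolving individuals contributing trace amounts of DNA to highly complex
mixtures using high-density SNP genotyping microarrays.
\emph{PLoS Genetics}, 4(8):e1000167, 2008.

\bibitem{LM}
R.~J. Light and B.~H. Margolin.
An analysis of variance for categorical data.
\emph{Journal of the American Statistical Association}, 66:534--544, 1971.

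\bibitem{Sei}
Y.~Sei and A.~Ohsuga.
Privacy-preserving chi-squared test of independence for small samples.
\emph{BioData Mining}, 14:6, 2021.

\bibitem{USF}
C.~Uhler, A.~Slavkovi\'c, and S.~E. Fienberg.
Privacy-preserving data sharing for genome-wide association studies.
\emph{Journal of Privacy and Confidentiality}, 5(1):137--166, 2013.
arXiv:1205.0739.

\bibitem{Yu}
F.~Yu, S.~E. Fienberg, A.~Slavkovi\'c, and C.~Uhler.
Scalable privacy-preserving data sharing methodology for genome-wide association
studies. \emph{Journal of Biomedical Informatics}, 50:133--141, 2014.
arXiv:1401.5193.

\end{thebibliography}

\end{document}
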